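# Sensitivity and approximability of iterated risk measures in Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A concave distortion function defines both an iterated risk measure and an equivalent robust Markov decision process (MDP). We determine exactly how much the optimal value can change when one distortion is replaced with another, in the worst case over MDPs with $N$ transitions and cumulative cost in $[0,1]$. The answer is the total variation distance between two explicit product measures. We then find how many conditional tail expectations a single mixture needs in order to stand in for a given distortion, within a fixed error, on all such MDPs. The number is $\Theta(\sqrt N)$ for the worst distortion. It is asymptotic to $N^{1/4}$ times a variational constant for Hölder distortions with a continuous negative second derivative on $(0,1)$. For MDPs with at most $w\ge2$ states per epoch and only a terminal cost, it is $\Theta((\ln N)^{(w-2)/2})$ for fixed $w$ and every nonlinear $C^2$ distortion with positive slope on $[0,1]$.

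## 1 Introduction

Osogami [12] showed that an MDP whose objective is an iterated mixture of conditional tail expectations (CTEs) is equivalent to a robust MDP whose uncertainty sets are described by a concave function $g$. One of his reasons for going beyond a single CTE was that the solution might depend too strongly on its level. A finite mixture corresponds to a piecewise linear $g$. Finite mixtures are the ones used in linear programming formulations [6] and in learning methods that estimate one quantile per level [3].

We ask how much sensitivity a general $g$ can remove, and how many CTEs it takes to replace it. Adding up one-step errors bounds the change in value by $N\max|g-h|$ when $g$ is replaced with $h$. This gives $O(N)$ CTEs in general and $O(\sqrt N)$ for smooth $g$. Wu, Xu, and Zheng [16] bound the multistage error of step approximations to the risk spectrum from above, in terms of the mesh; see [10] for one stage. Iancu, Petrik, and Subramanian [9] compare static and iterated risk measures on a given tree. Madan, Pistorius, and Stadje [11] study the limit in which the distortion approaches the identity as $N$ grows. We know of no earlier exact formula for the worst-case error, and no lower bound on how the number of CTEs must grow with the horizon.

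Our first result is such a formula, for MDPs with cumulative cost in $[0,1]$. It determines the worst-case loss from planning with the wrong distortion within a factor of two, and exactly when one distortion dominates the other. For a given distance between distortions, a pair of CTEs is as sensitive as possible, and no pair avoids a constant error once the distance is of order $1/\sqrt N$. The proof rests on the idea of a least favorable pair in robust testing, due to Huber and Strassen [8]. Its upper bound resembles the composition of trade-off functions in differential privacy [4]. See Section 2.

Our second result is a set of matching upper and lower bounds on the number of CTEs needed for a fixed error. The order is $\sqrt N$ for the worst distortion. For smooth, strictly curved Hölder distortions it is $N^{1/4}$, and we identify the leading constant. For terminal-cost MDPs with a fixed number of states per epoch, and nonlinear $C^2$ distortions with positive slope, it is a power of $\ln N$. That power comes from a reduction to the coin problem for branching programs [2, 13]. Three states per epoch already rule out a number of CTEs that is independent of the horizon. See Section 3.

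## 2 Sensitivity of iterated coherent risk measures

An MDP has finite state sets $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_N$, finite action sets, and nominal transition probabilities $p_0(s'|s,a)$. It has deterministic costs $c(s,a)$ and a terminal cost on $\mathcal S_N$. We assume that the cumulative cost lies in $[0,1]$ on every path of positive probability. Policies are deterministic and Markov.

A *distortion* is a continuous, nondecreasing, concave function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. Let $Y$ take the values $y_1\ge\dots\ge y_m$ with probabilities $p_1,\dots,p_m$, and let $R_i=p_1+\dots+p_i$. Define

$$\rho_g[Y]=\sum_{i=1}^m y_i\,\bigl(g(R_i)-g(R_{i-1})\bigr).\tag{1}$$

We use two standard facts [5, 12]. First, $\rho_g$ is translation invariant and equals $\int_0^\infty g(\Pr(Y>y))\,dy$ for $Y\ge0$, so it is nondecreasing in $g$. Second, listing the outcomes in any other order cannot increase the sum in (1). Indeed, the weights obtained from any order belong to the uncertainty set $\{q: q(B)\le g(p(B))\ \forall B\}$, and $\rho_g[Y]$ is the largest expectation over this set.

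The value function $v_g$ equals the terminal cost on $\mathcal S_N$ and satisfies

$$v_g(s)=\min_a\bigl\{c(s,a)+\rho_g[v_g(S')]\bigr\},\qquad S'\sim p_0(\cdot|s,a).$$

By [12], $V_g=v_g(s_0)$ is the optimal value of both the risk-sensitive MDP and the robust MDP. We write $V_g^\pi$ for the value of a policy $\pi$. Taking the supremum over all MDPs with $N$ transitions, let

$$\Delta_N(g,h)=\sup\,(V_g-V_h),\qquad D_N(g,h)=\max\{\Delta_N(g,h),\Delta_N(h,g)\}.$$

The function $\Delta_N$ satisfies the triangle inequality and vanishes when $g\le h$. If $\pi$ is optimal for $h$, then $V_g-V_h\le V_g^\pi-V_h^\pi$. Upper bounds therefore need to be proved only for MDPs with one action per state.

### 2.1 Special case of two conditional tail expectations

The CTE of tail mass $\alpha\in(0,1]$ has the distortion $g_\alpha(t)=\min\{t/\alpha,1\}$. Let $\alpha<\beta$. Consider a process that starts in a bad state, stays there with probability $\alpha$ at each step, and otherwise moves permanently to a good state. Ending in the bad state costs 1, and ending in the good state costs 0. Then $V_{g_\alpha}=1$ and $V_{g_\beta}=(\alpha/\beta)^N$. The general result in Section 2.2 will show that this example is extremal.

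**Theorem 1.** *For $0<\alpha<\beta\le1$, we have $\Delta_N(g_\alpha,g_\beta)=1-(\alpha/\beta)^N$.*

The example is easy to evaluate because both distortions rank the successors in the same order. All of our lower bounds use this property.

**Lemma 1.** *Let $0=t_0<\dots<t_m=1$. Suppose that an MDP with one action per state reads $N$ independent symbols, each equal to $i$ with probability $t_i-t_{i-1}$, and updates its state deterministically. Suppose that its only cost is terminal and is a function $f$ of the symbols that is nonincreasing in each of them. Then $V_g$ is the expectation of $f$ for independent symbols with probabilities $g(t_i)-g(t_{i-1})$.*

*Proof.* We show by backward induction that the value after each prefix is the corresponding conditional expectation of $f$. This conditional expectation is nonincreasing in the last symbol read. Hence (1) applies with the symbols in their natural order, which gives the induction step. □

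### 2.2 General case of concave distortions

For a distortion $\varphi$ and independent uniform variables $U_1,\dots,U_N$ on $(0,1)$, let

$$T_N(\varphi)=\mathsf E\Bigl[\Bigl(\prod_{n=1}^N\varphi'(U_n)-1\Bigr)_+\Bigr]=1-\mathsf E\Bigl[\min\Bigl\{1,\prod_{n=1}^N\varphi'(U_n)\Bigr\}\Bigr].$$

This is the total variation distance between $N$ samples with distribution function $\varphi$ and $N$ uniform samples.

Given $g$ and $h$, let $\varphi_{g,h}$ be the least concave function $\varphi$ on $[0,1]$ with $g\le\varphi\circ h$. Because $h\ge\mathrm{id}$, we have $\mathrm{id}\le\varphi_{g,h}\le g$, and it follows that $\varphi_{g,h}$ is a distortion.

**Theorem 2.** *For all distortions $g,h$ and all $N\ge1$,*

$$\Delta_N(g,h)=T_N(\varphi_{g,h}).$$

Theorem 1 is the case $\varphi_{g_\alpha,g_\beta}=g_{\alpha/\beta}$.

*Proof of Theorem 2.* We first show that, for every distortion $\varphi$,

$$g\le\varphi\circ h\quad\Longrightarrow\quad\Delta_N(g,h)\le T_N(\varphi).\tag{2}$$

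Take an MDP with one action per state. At each state $s$, list the successors of positive probability in decreasing order of $v_g$, and let $R_i$ be their cumulative nominal probabilities. Let $F(s,x)$ be the $i$-th successor when $h(R_{i-1})<x\le h(R_i)$. The two facts about (1) give

$$\int_0^1 v_g(F(s,x))\,d\varphi(x)=\rho_{\varphi\circ h}[v_g(S')]\ge\rho_g[v_g(S')],$$

$$\int_0^1 v_h(F(s,x))\,dx\le\rho_h[v_h(S')].$$

Let $f(x_1,\dots,x_N)\in[0,1]$ be the cumulative cost of the path $s_n=F(s_{n-1},x_n)$. Backward induction yields

$$V_g\le\mathsf E\Bigl[f(U_1,\dots,U_N)\prod_n\varphi'(U_n)\Bigr],\qquad V_h\ge\mathsf E[f(U_1,\dots,U_N)].$$

Subtracting proves (2).

For the lower bound, let $\varphi=\varphi_{g,h}$. Its graph is the upper boundary of the convex hull of the compact curve $\{(h(t),g(t)):0\le t\le1\}$. Let $X$ be the set of $x$ for which $(x,\varphi(x))$ is on the curve. Then $X$ is closed and contains 0 and 1, and $\varphi$ is affine on each interval of its complement.

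Choose $0=x_0<\dots<x_m=1$ in $X$, and choose $0=t_0<\dots<t_m=1$ with $(h(t_i),g(t_i))=(x_i,\varphi(x_i))$. Put

$$P_i=g(t_i)-g(t_{i-1}),\qquad Q_i=h(t_i)-h(t_{i-1})>0.$$

By concavity of $\varphi$, the ratio $P_i/Q_i$ is nonincreasing in $i$. Let the MDP record its symbols $i_1,\dots,i_N$, and let the cost be the indicator of $\prod_nP_{i_n}/Q_{i_n}>1$. Lemma 1 gives $V_g-V_h=T_N(\bar\varphi)$, where $\bar\varphi$ is the linear interpolant of $\varphi$ at the $x_i$.

Now let the chosen points increase to a dense subset of $X$. The concave functions $\bar\varphi$ converge to $\varphi$, so their derivatives converge almost everywhere. Fatou's lemma gives $\Delta_N(g,h)\ge T_N(\varphi)$. □

Taking $h=\mathrm{id}$ shows that $T_N(\varphi)$ is nondecreasing in $\varphi$.

### 2.3 Consequences for values and policies

Let $L_N(g,h)$ be the supremum of $V_g^\pi-V_g$ over all MDPs with $N$ transitions and all policies $\pi$ that are optimal for $h$.

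**Corollary 1.** *With $d=\max_t(g(t)-h(t))$, we have*

$$1-(1-d^2)^{N/2}\le\Delta_N(g,h)\le1-(1-d)^N,\tag{3}$$

$$D_N(g,h)\le L_N(g,h)\le\Delta_N(g,h)+\Delta_N(h,g).\tag{4}$$

*Proof.* For $\varphi=\varphi_{g,h}$, we have $T_1(\varphi)=\max(\varphi-\mathrm{id})=d$. Coupling each coordinate optimally gives the upper bound in (3). Let $b=\int_0^1\sqrt{\varphi'}$. The Cauchy–Schwarz inequality gives $d=\frac12\int|\varphi'-1|\le\sqrt{1-b^2}$. The inequality $\min\{1,y\}\le\sqrt y$ gives $T_N(\varphi)\ge1-b^N$. Together these prove the lower bound in (3).

The upper bound in (4) follows from $V_g^\pi-V_g=(V_g^\pi-V_h^\pi)+(V_h-V_g)$. For the lower bound, take an MDP with one action per state and $V_g\ne V_h$. Add an action at $s_0$ that leads to a sure cumulative cost $y$ strictly between these values. The two distortions select different actions, and the loss under $g$ is $|V_g-y|$. Let $y$ tend to $V_h$. □

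Two CTEs attain the upper bound in (3). For comparison, consider Wang's distortions [15], $W_\lambda(t)=\Phi(\Phi^{-1}(t)+\lambda)$, where $\Phi$ is the standard normal distribution function. Since $W_\lambda=W_{\lambda-\mu}\circ W_\mu$, Theorem 2 gives

$$\Delta_N(W_\lambda,W_\mu)=2\Phi\bigl((\lambda-\mu)\sqrt N/2\bigr)-1,\qquad\lambda\ge\mu\ge0.$$

Passing from CTEs to this family thus relaxes the precision required of the parameter from order $1/N$ to order $1/\sqrt N$. No family allows more, because (3) implies

$$D_N(g,h)\le\varepsilon\quad\Longrightarrow\quad\max|g-h|\le\frac{B_\varepsilon}{\sqrt N},\qquad B_\varepsilon=\sqrt{2\ln\tfrac1{1-\varepsilon}}.\tag{5}$$

## 3 Approximation by finitely many conditional tail expectations

Fix $\varepsilon\in(0,1)$. Let $\mathcal G_k$ be the set of convex combinations of at most $k$ of the functions $g_\alpha$. A member of $\mathcal G_k$ has at most $k$ kinks, and every distortion with $k$ linear pieces belongs to $\mathcal G_k$. Define

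$$K_N(g,\varepsilon)=\min\{k:\ D_N(g,h)\le\varepsilon\text{ for some }h\in\mathcal G_k\}.$$

The mixture may depend on $g$, $N$, and $\varepsilon$, but it must serve for every MDP. By (4), the number of CTEs needed to keep the policy loss at most $\varepsilon$ lies between $K_N(g,\varepsilon)$ and $K_N(g,\varepsilon/2)$.

### 3.1 Arbitrary distortions

We call $g$ *Hölder* if $g(t)\le\Lambda t^a$ on $[0,1]$ for some $\Lambda,a>0$.

**Theorem 3.** *As $N\to\infty$, we have $\max_gK_N(g,\varepsilon)=\Theta(\sqrt N)$. There is a single distortion with $K_N(g,\varepsilon)=\Omega(\sqrt N/\ln^2N)$. Every Hölder distortion has $K_N(g,\varepsilon)=O(N^{1/4})$.*

Theorem 1 shows that the uniform accuracy in (5) is not sufficient. We need greater accuracy where $g$ is close to 0 or 1, which the following lemma provides.

**Lemma 2.** *Let $\eta\in(0,1)$, let $j_0\ge1$ and $N\ge2$ be integers, and let $I=\{t:\min\{g(t),1-g(t)\}\ge2^{-j_0}\}$. There is a distortion $\tilde g\le g$ that equals $g$ on $I$, interpolates $g$ linearly with at most $C_\eta\sqrt N$ pieces outside $I$, and satisfies $\Delta_N(g,\tilde g)\le\eta$. If $g$ is Hölder, then $C(\ln N+2^{-j_0/7}N^{1/4})$ pieces suffice, where $C$ depends only on $\eta,\Lambda,a$.*

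*Proof.* Let $J\ge j_0$ be the least integer with $2^{-J}\le\eta/(2N)$. Obtain $\hat g$ from $g$ by using chords on the two end intervals where $\min\{g,1-g\}\le2^{-J}$. By (3), $\Delta_N(g,\hat g)\le\eta/2$.

For $\delta\le1/2$, consider the distortion

$$\chi(x)=\min\bigl\{1,\ x+\delta\min\{x,1-x\}^{2/3}\bigr\}.$$

The truncation at 1 is active on an interval of length $\delta^3$, and integration gives $\int(\chi'-1)^2\le3\delta^2$. By Cauchy–Schwarz, $T_N(\chi)\le\frac12\sqrt{(1+3\delta^2)^N-1}$. Choose $\delta=c_\eta/\sqrt N$ so that this is at most $\eta/2$.

For $j_0\le j<J$, there are two intervals on which $2^{-j-1}\le\min\{g,1-g\}\le2^{-j}$. On each of them, interpolate $g$ with error at most $\delta2^{-2(j+1)/3}$, including the endpoints among the knots. Let $\tilde g$ be the resulting modification of $\hat g$. On each such interval $\tilde g$ has the same range as $g$, so $\hat g\le\chi\circ\tilde g$ everywhere. By (2) and the triangle inequality, $\Delta_N(g,\tilde g)\le\eta$.

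It remains to count the pieces. The rise of $g$ on an interval of index $j$ is $2^{-j-1}$, so $\lceil2^{-(j+1)/3}/\delta\rceil$ pieces of equal rise suffice. Their total is $O(\ln N+1/\delta)=O(\sqrt N)$.

Now let $g$ be Hölder. Concavity gives $1-g(t)\le g'(t)\le1/t$. On an interval of index $j$, the slopes therefore lie between $2^{-j-1}$ and $(\Lambda2^{j+1})^{1/a}$, and $\ln g'$ varies by at most $Cj$. For any $n$, we can cut the interval into at most $2n$ pieces, inside each of which $g$ rises by at most $2^{-j-1}/n$ and $\ln g'$ varies by at most $Cj/n$.

The error of a chord is at most the rise times $1-\inf g'/\sup g'$, hence at most $Cj2^{-j-1}/n^2$. Thus $n=\lceil(Cj2^{-(j+1)/3}/\delta)^{1/2}\rceil$ suffices. The claim follows from $\sum_{j\ge j_0}\sqrt j\,2^{-j/6}=O(2^{-j_0/7})$. □

*Proof of Theorem 3.* For the upper bounds, apply Lemma 2 with $\eta=\varepsilon$ and $j_0=1$, so that $I$ is a single point.

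For the lower bounds, let $g=\sum_{i\ge1}r_ig_{\alpha_i}$, where $\alpha_i=4^{-i}$ and the weights $r_i\ge0$ are nonincreasing and sum to one. The intervals $[\alpha_i/2,3\alpha_i/2]$ are disjoint, and

$$g(\alpha_i)-\tfrac12\bigl(g(\alpha_i/2)+g(3\alpha_i/2)\bigr)\ge r_i/4.$$

Any $h\in\mathcal G_k$ is affine on one of the first $k+1$ intervals, so $\max|g-h|\ge r_{k+1}/8$. By (5), $D_N(g,h)\le\varepsilon$ requires $r_{k+1}\le8B_\varepsilon/\sqrt N$.

Equal weights on the first $m$ levels, with $m<\sqrt N/(8B_\varepsilon)$, therefore force $k\ge m$. Weights proportional to $1/(i\ln^2(i+1))$ force $k=\Omega(\sqrt N/\ln^2N)$. □

### 3.2 Smooth distortions

Let $\|\cdot\|$ denote the norm of $L^2(0,1)$. Let $\Psi$ be the set of nonzero continuous concave functions $\psi$ on $[0,1]$ with $\psi(0)=\psi(1)=0$ and $\|\psi'\|\le1$. Define

$$A(g)=\inf_{\psi\in\Psi}\int_0^1\sqrt{\frac{|g''(t)|}{\psi(g(t))}}\,dt.$$

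A knot density involving $\sqrt{|g''|}$ is familiar from polygonal approximation [7]. Here $\psi$ describes how the error is distributed, and Theorem 2 supplies the constraint on it.

**Theorem 4.** *Let $g$ be a Hölder distortion that is $C^2$ with $g''<0$ on $(0,1)$, and let $z=\Phi^{-1}((1+\varepsilon)/2)$. Then $0<A(g)<\infty$ and*

$$\lim_{N\to\infty}\frac{K_N(g,\varepsilon)}{N^{1/4}}=\frac{A(g)}{\sqrt{32z}}.$$

The theorem applies to $t^a$ for $0<a<1$, and to $(1-e^{-\lambda t})/(1-e^{-\lambda})$ and $W_\lambda$ for $\lambda>0$. The last is Hölder because $W_\lambda(t)\le\|W_\lambda'\|\sqrt t$.

*Proof.* Suppose that $\psi$ is concave, Lipschitz, and zero at both endpoints, and put $\sigma=\|\psi'\|$. For large $N$, the function $\mathrm{id}+\psi/\sqrt N$ is a distortion. By Taylor expansion and the central limit theorem, $\sum_n\ln(1+\psi'(U_n)/\sqrt N)$ converges in law to a normal variable with mean $-\sigma^2/2$ and variance $\sigma^2$. The second expression for $T_N$ then gives

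$$T_N(\mathrm{id}+\psi/\sqrt N)\to2\Phi(\sigma/2)-1.\tag{6}$$

*Lower bound.* Let $h_N$ attain $K_N=K_N(g,\varepsilon)$, and pass to a subsequence along which $K_N/N^{1/4}$ tends to its lower limit. Consider the nonnegative concave functions

$$\psi_N^+=\sqrt N(\varphi_{g,h_N}-\mathrm{id}),\qquad\psi_N^-=\sqrt N(\varphi_{h_N,g}-\mathrm{id}).$$

They are bounded by $B_\varepsilon$, by (5) and the identity $\max(\varphi_{g,h}-\mathrm{id})=\max(g-h)$. Along a further subsequence, they converge to concave functions $\psi^\pm$, pointwise on $[0,1]$ and locally uniformly on $(0,1)$.

Let $\bar\psi$ be a linear interpolant of $\psi^+$ on a finite grid containing 0 and 1, and let $0<\theta<1$. For large $N$ we have $\theta\bar\psi\le\psi_N^+$ on the grid, and hence everywhere by concavity. Theorem 2 and the monotonicity of $T_N$ give $T_N(\mathrm{id}+\theta\bar\psi/\sqrt N)\le\varepsilon$. By (6), and letting $\theta\to1$, we obtain $\|\bar\psi'\|\le2z$.

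A grid with one interior point shows that $\psi^+(x)^2\le4z^2\min\{x,1-x\}$, so $\psi^+$ is continuous. Refining the grid gives $\|(\psi^+)'\|\le2z$ by Fatou's lemma. The same holds for $\psi^-$.

By definition, $\sqrt N(g-h_N)\le\psi_N^+\circ h_N$ and $\sqrt N(h_N-g)\le\psi_N^-\circ g$. Also, $h_N\to g$ uniformly, and $g$ maps $(0,1)$ into $(0,1)$. Thus, uniformly on any compact interval $E\subset(0,1)$,

$$-\psi^-\circ g-o(1)\le\sqrt N(g-h_N)\le\psi^+\circ g+o(1).$$

Suppose that $h_N$ is affine on a subinterval of $E$ of length $\ell$. Comparing $g-h_N$ at its midpoint and its endpoints gives

$$\frac{\sqrt N\,\ell^2}{8}\min_E|g''|\le\max_E\psi^+\circ g+\max_E\psi^-\circ g+o(1).\tag{7}$$

Put $\psi=\psi^++\psi^-$. If $\psi$ were zero, (7) would force $K_N/N^{1/4}\to\infty$, contrary to Theorem 3. Hence $\psi/(4z)\in\Psi$.

Inequality (7) bounds the spacing of the kinks inside $E$, and so bounds their number from below. Sum these bounds over a partition of a compact subinterval of $(0,1)$ and let $N\to\infty$. Then refine the partition and enlarge the subinterval. We obtain

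$$\liminf_N\frac{K_N}{N^{1/4}}\ge\int_0^1\sqrt{\frac{|g''|}{8\,\psi\circ g}}\ge\frac{A(g)}{\sqrt{32z}}.$$

In particular, $A(g)$ is finite. It is positive because all members of $\Psi$ are at most 1.

*Upper bound.* Fix $\psi_0\in\Psi$ and $0<\theta<1$. Choose $\eta>0$ with $2\Phi(\theta z)-1+\eta<\varepsilon$. Apply Lemma 2 with $j_0\ge2$ so large that $\tilde g$ has at most $(1-\theta)N^{1/4}+O(\ln N)$ pieces outside $I$. The interval $I$ is a compact subset of $(0,1)$ that does not depend on $N$.

Let $\psi$ be $2z\theta$ times a linear interpolant of $\psi_0$, on a grid so fine that $\psi\ge2z\theta^2\psi_0$ on $g(I)$. Interpolation does not increase the norm of the derivative, so $\|\psi'\|\le2z\theta$. Put $\chi=\mathrm{id}+\psi/\sqrt N$.

Fix a partition of $I$, and divide each of its intervals $E$ into

$$\Bigl\lceil N^{1/4}|E|\Bigl(\frac{\max_E|g''|}{16\theta\min_E\psi\circ g}\Bigr)^{1/2}\Bigr\rceil$$

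equal pieces. Let $h_0$ interpolate $g$ at these knots and equal $\tilde g$ outside $I$. A chord over a piece of length $\ell$ has error at most $\ell^2\max|g''|/8$. Hence $0\le g-h_0\le2\theta\,\psi\circ g/\sqrt N$ on $I$.

Our approximation is $h=\chi\circ h_0$. It is a piecewise linear distortion with only $O(1)$ more pieces than $h_0$. Since $h\le\chi\circ g$, (2) gives $\Delta_N(h,g)\le T_N(\chi)$. On $I$, the function $\psi\circ g$ is bounded away from zero, so for large $N$

$$\chi\circ h=h_0+\frac{2\,\psi\circ g}{\sqrt N}+O(1/N)\ge g=\tilde g.$$

Outside $I$, we have $\chi\circ h\ge h_0=\tilde g$. Thus $\Delta_N(g,h)\le\eta+T_N(\chi)$. By (6), $D_N(g,h)\le\varepsilon$ for large $N$.

Counting the pieces, and then refining the partition of $I$, gives

$$\limsup_N\frac{K_N}{N^{1/4}}\le1-\theta+\frac1{\sqrt{32z\theta^3}}\int_0^1\sqrt{\frac{|g''|}{\psi_0\circ g}}.$$

Let $\theta\to1$ and take the infimum over $\psi_0$. □

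### 3.3 MDPs with few states

In the examples for Theorem 2, the number of states per epoch grows with $N$. Define $K_{N,w}(g,\varepsilon)$ in the same way as $K_N(g,\varepsilon)$, but using only MDPs that have at most $w$ states per epoch and no cost other than the terminal one.

**Theorem 5.** *Fix $w\ge2$ and a nonlinear distortion $g\in C^2[0,1]$ with $g'(1)>0$. As $N\to\infty$,*

$$K_{N,w}(g,\varepsilon)=\Theta\bigl((\ln N)^{(w-2)/2}\bigr).$$

We need a bound on the variation of a martingale. Consider a time-inhomogeneous Markov chain on $w$ states with at most $N$ steps and any initial distribution. Let $v_n(s)$ be the conditional expectation, given $S_n=s$, of a $[0,1]$-valued function of the final state. Let $\tau_w(N)$ be the supremum of

$$\sum_n\mathsf E|v_{n+1}(S_{n+1})-v_n(S_n)|.\tag{8}$$

The next lemma adapts the collision argument of Steinberger [13]; see also [14]. We give a proof because we need it for arbitrary transition probabilities.

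**Lemma 3.** *For fixed $w\ge2$, we have $\tau_w(N)=O((\ln N)^{w-2})$.*

*Proof.* Let $w=2$. The numbers $a_n=\min v_n$ are nonincreasing, and the numbers $b_n=\max v_n$ are nondecreasing. The expected absolute increment is at most $2(a_n-a_{n+1})$ from the lower state and at most $2(b_{n+1}-b_n)$ from the upper state. Hence $\tau_2(N)\le2$.

Now let $w\ge3$. We first reduce to chains in which every transition matrix is either deterministic or has a row with all entries at most $1/2$. Let $d_n(s)$ be a most likely successor of $s$ under the matrix $P_n$, and let $G_n$ be the deterministic matrix of $d_n$. Put

$$\lambda_n=\min\bigl\{1,\ 2\max_s(1-P_n(s,d_n(s)))\bigr\}.$$

When $\lambda_n>0$, write $P_n=(1-\lambda_n)G_n+\lambda_n\tilde P_n$. The matrix $\tilde P_n$ is stochastic, has a row with all entries at most $1/2$, and satisfies $\tilde P_n(s,d_n(s))\ge1/w$ for all $s$.

Independently at each step, select $\tilde P_n$ with probability $\lambda_n$ and $G_n$ otherwise. Since $\mathsf E|Y-\mathsf EY|\le2\mathsf E|Y-y|$ for every $y$, the sum (8) is at most twice

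$$\sum_n\mathsf E|v_{n+1}(S_{n+1})-v_{n+1}(d_n(S_n))|.\tag{9}$$

The function $v_{n+1}$ is an average over later selections, which are independent of $(S_n,S_{n+1})$. By Jensen's inequality, (9) is at most the average of the same quantity for the selected chain.

If $\Pr(Y=y)\ge1/w$, then $\mathsf E|Y-y|\le(w+1)\mathsf E|Y-\mathsf EY|$. For a selected chain, (9) is therefore at most $w+1$ times (8). The reduction thus costs a factor of $2(w+1)$.

For a reduced chain, the deterministic steps contribute nothing. Number the other steps consecutively, and split them into residue classes modulo $m=1+\lceil2\log_2N\rceil$. Fix a class. Realize each step outside it by a random map that draws the successors of the $w$ states independently, and condition on all of these maps. As above, Jensen's inequality bounds the contribution of the class by the average of (8) for the conditioned chain.

The map of a nondeterministic step is a bijection with probability at most $1/2$. Indeed, once the other rows have been drawn, at most one outcome of the distinguished row completes a bijection. With probability at least $1-N2^{1-m}$, some map therefore fails to be a bijection between every two consecutive steps of the class.

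In that event, the conditioned chain has at most $w-1$ possible states just before each step of the class other than the first. The first and last steps contribute at most 2 together, and the others contribute at most $\tau_{w-1}(N)$. Outside that event, the contribution is at most $N$. Since $N^22^{1-m}\le1$,

$$\tau_w(N)\le2(w+1)\,m\,\bigl(\tau_{w-1}(N)+3\bigr).$$

Induction on $w$ completes the proof. □

*Proof of Theorem 5.* Constants may depend on $g$, $w$, and $\varepsilon$.

*Upper bound.* Let $h$ interpolate $g$ at the points $t_i=i^2/(2k^2)$ and $1-t_i$, for $0\le i\le k$. Then $h\in\mathcal G_{2k}$. On $[t_{i-1},t_i]$ the error is at most $C(t-t_{i-1})(t_i-t)$, and likewise on the reflected intervals. It follows that

$$0\le g(t)-h(t)\le C'k^{-2}\min\{t,1-t\}.$$

Put $h_\theta=(1-\theta)h+\theta g$ for $\theta\in[0,1]$. Because $h_\theta(t)\ge t$ and $1-h_\theta(t)\ge g'(1)(1-t)$, we have

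$$g-h\le C''k^{-2}\min\{h_\theta,1-h_\theta\}.\tag{10}$$

Take an MDP in the class with one action per state. Each choice of an order of the successors at every state gives, through the weights in (1), an expected cost that is polynomial in $\theta$. The value $V_{h_\theta}$ is the maximum of these finitely many polynomials. It is therefore Lipschitz in $\theta$, and almost everywhere its derivative is that of a maximizing polynomial. Ordering by $v=v_{h_\theta}$ and differentiating gives

$$\frac{dV_{h_\theta}}{d\theta}=\sum_n\mathsf E\int_0^1(g-h)\bigl(p_0(v>y\mid S_n)\bigr)\,dy,$$

where the expectation uses the worst-case transition probabilities for $h_\theta$.

Under those probabilities, $v(S_n)$ is a martingale, and the event $v(S_{n+1})>y$ has conditional probability $h_\theta(p_0(v>y\mid S_n))$. For any $Y$ and $y_0$, we have $\int\min\{\Pr(Y>y),\Pr(Y\le y)\}\,dy\le\mathsf E|Y-y_0|$. By (10), the derivative is at most $C''k^{-2}\tau_w(N)$. Integrating over $\theta$ gives $0\le V_g-V_h\le C''k^{-2}\tau_w(N)$, and Lemma 3 yields the upper bound.

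*Lower bound.* The case $w=2$ is trivial, so let $w\ge3$. Fix an interval $E\subset(0,1)$, compact and of positive length, on which $g''<0$. Any $h\in\mathcal G_k$ is affine on a subinterval of $E$ of length $|E|/(k+1)$. The midpoint comparison used for (7) gives a point $t\in E$ with

$$|g(t)-h(t)|\ge c/(k+1)^2.\tag{11}$$

Consider two coins with success probabilities $g(t)$ and $h(t)$. The smaller probability lies in $[t,g(t)]$, so it is bounded away from 0 and 1. We separate the coins with alternating AND and OR gates, following [1, 2].

Call a monotone read-once formula *$(a,r)$-separating* if one of its two outputs has probability at most $a$ under one coin and at least $(1+r)a$ under the other. Given such a formula and an integer $m\ge1$, take $n=\lceil m/a\rceil$ independent copies. The event that no copy has the designated output is an output of their AND or of their OR. It has probability at least $(1-a)^n$ under the first coin. Under the second, its probability is at most

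$$(1-a-ra)^n\le(1-a)^ne^{-mr}\le\frac{(1-a)^n}{1+mr}=:a'.$$

The new formula is thus $(a',mr)$-separating, with $a'\le e^{-m}$.

Choose $R$ with $1-R^{-1/2}-e^{-\sqrt R}>\varepsilon$, and suppose that $|g(t)-h(t)|\ge Rm^{-(w-2)}$. A single bit is then $(a,Rm^{-(w-2)})$-separating, where $a=\min\{g(t),h(t)\}$. After $w-2$ rounds we have an $(a,R)$-separating formula for a new $a\le e^{-m}$. In each round, the current $a$ is bounded away from 1 and $mr\le R$, so $a'\ge e^{-Cm}$.

Finally, combine $\lceil1/(a\sqrt R)\rceil$ copies in the same way. The resulting event has probability at least $1-R^{-1/2}-e^{-m}$ under one coin and at most $e^{-\sqrt R}$ under the other. For large $m$, the difference exceeds $\varepsilon$.

This formula has depth $w-1$ and reads at most $e^{C'm}$ bits. It can be evaluated from left to right with $w$ states per epoch: depth one needs two states, and each further layer needs one more state to record that its gate is already decided. Take $m=\lfloor(\ln N)/C'\rfloor$. Give each bit nominal success probability $t$, use the output as the terminal cost, and pad the horizon with deterministic steps. Lemma 1, with success as the first symbol, gives $|V_g-V_h|>\varepsilon$.

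By (11), an error of at most $\varepsilon$ therefore requires $c/(k+1)^2<Rm^{-(w-2)}$. This is the claimed lower bound. □

## 4 Conclusion

For cumulative costs in $[0,1]$, the worst-case distance between two of the robust MDPs that [12] builds from concave functions is determined by a concave majorant. A suitable distortion can relax the required precision from order $1/N$ to order $1/\sqrt N$, and no distortion can relax it further. Finite mixtures of CTEs can stand in for a general distortion, and Theorems 3 to 5 give their necessary and sufficient sizes in the classes considered.

The lower bounds concern a mixture that is chosen before the MDP and used at every state. Some such restriction is necessary. Since $\rho_g[Y]$ lies between the mean and the maximum of $Y$, one CTE per state and action reproduces the values if its level is tuned after the MDP has been solved. We have not determined the order when the number of states per epoch is restricted but grows with $N$, or when it is fixed and running costs are allowed.
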